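# The Noise Floor of Approximate Message Passing for SLOPE

Claude

*Autonomous unpublished manuscript*

## Abstract

Bu, Klusowski, Rush and Su introduced an approximate message passing (AMP) algorithm for SLOPE whose Onsager coefficient counts the distinct nonzero magnitudes of the current iterate. They showed that it reaches the SLOPE solution when the dimension $p$ tends to infinity before the number of iterations does. We ask whether it settles when it is left running on one large instance. We show that, for polynomially many iterations, it does not. For i.i.d. Gaussian designs of any aspect ratio and sufficiently strong, smoothly decreasing penalties, the mean squared optimization error falls geometrically to $p^{-1+o(1)}$ and then stops improving. On the same instances, proximal gradient descent converges geometrically to an exact solution. The cause is the count itself: it jumps by nearly $\sqrt p$ at every step, and each jump exposes enough new randomness in the design to produce further jumps. Freezing the count restores convergence.

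## 1 Introduction

Suppose that we observe $y=X\beta+w\in\mathbb R^n$, with design $X\in\mathbb R^{n\times p}$, signal $\beta$ and noise $w$. SLOPE [2] estimates $\beta$ by minimizing

$$\tfrac12\|y-Xb\|^2+J_\lambda(b),\qquad J_\lambda(b)=\sum_{r=1}^p\lambda_r|b|_{(r)}, \tag{1.1}$$

where the weights and the magnitudes are both in decreasing order. Write $\eta_t$ for the proximal operator of $J_{\theta_t}$, and $\|b\|_0^*$ for the number of distinct nonzero magnitudes of $b$. The AMP algorithm of Bu, Klusowski, Rush and Su [1] starts from $\beta^0=0$, $z^0=y$ and iterates

$$\begin{aligned}
v^t&=\beta^t+X^\top z^t, &\beta^{t+1}&=\eta_t(v^t),\\
k_{t+1}&=\|\beta^{t+1}\|_0^*,\qquad &z^{t+1}&=y-X\beta^{t+1}+\frac{k_{t+1}}n z^t .
\end{aligned} \tag{1.2}$$

They show that its stationary points solve SLOPE. They also show that $\|\beta^t-\widehat\beta\|^2/p$ vanishes for a calibrated solution $\widehat\beta$ if first $p\to\infty$ and then $t\to\infty$. In their experiment, AMP is far ahead of proximal gradient descent (ISTA).

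Someone using the algorithm has a single data set and iterates until the output stops changing. *Does (1.2) then deliver high accuracy quickly?* The double limit cannot decide this, because it ignores errors that vanish with $p$.

There is an intuitive reason for doubt. Neighboring magnitudes of $v^t$ are about $1/p$ apart, and so are neighboring thresholds. Noise of size $1/p$ per coordinate therefore makes and breaks order $p$ ties, and moves $k_{t+1}$ by order $\sqrt p$. Through the last term of (1.2), this moves the next iterate by $p^{-1/2}$ per coordinate. So the count amplifies small disturbances. However, the algorithm is deterministic once the data are given, and it is not clear that the disturbances persist.

**Main contributions.** We prove that they persist. In the regime of Section 2, any four consecutive iterates up to time $p^{\varepsilon}$ include one whose mean squared distance from any given vector is at least $p^{-1-5\varepsilon}$ (Theorem 1). The exponent $-1$ is exact (Theorem 2). ISTA reaches any polynomial accuracy in $O(\log p)$ steps on the same instances (Proposition 3.1). Thus the ranking of the two algorithms reverses at accuracy $1/p$.

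State evolution describes a fixed number of iterations [3, 4], including for non-separable [5] and discontinuous [6] denoisers. Finite-sample theories for separable denoisers reach longer times [7, 8], and give upper bounds on the deviation from state evolution. Convergence at fixed dimension is known for $\mathbb Z_2$-synchronization [9]. The failures of AMP that we know of involve either a design that is not centered and i.i.d. [10], or an instability already visible in state evolution [4]. The failure found here involves neither. The analyses in [11, 12] concern the SLOPE minimizer rather than the algorithm.

For linear weights, the proximal operator is essentially the position map of a one-dimensional gravitating sticky gas. Vysotsky [13] proved that the number of clusters of that gas has Gaussian fluctuations on the square-root scale. His result is the closest antecedent of our one-step estimate. Our main task is to sustain such an estimate along a trajectory that keeps reusing the same matrix. We borrow Gaussian conditioning from [3, 4], one-coordinate averaging from Wegner [14], and the comparison of a divergence with an inner product from second-order Stein theory [15].

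**Paper outline.** Section 2 gives the assumptions and Section 3 the results. Section 4 reduces Theorem 1 to a technical lemma and three conditions, which are proved in Sections 5 and 6. Section 7 proves Theorem 2, and Section 8 discusses what remains open.

## 2 Algorithmic Setup

**Assumptions.**

- **(A1)** $X$ has i.i.d. $\mathcal N(0,1/n)$ entries, and $n/p\to\delta\in(0,\infty)$.
- **(A2)** $\beta$ is deterministic, with $\|\beta\|^2\le\mathsf Bp$.
- **(A3)** $w\sim\mathcal N(0,\sigma^2I)$ is independent of $X$, with $\sigma>0$.
- **(A4)** The thresholds $\theta_t=\tau_t\alpha$ are deterministic multiples of one vector. For constants $A\ge2$ and $\gamma>0$, their entries lie in $[\gamma,A\gamma]$. The differences $\theta_{t,r}-\theta_{t,r+1}$ lie in $[0,A\gamma/p]$, and are at least $\gamma/(Ap)$ for $r\le p/A$.

Our results hold for all $\gamma\ge\gamma_0(\delta,\sigma,\mathsf B,A)$. This bound depends on the signal only through $\mathsf B$, so sparse signals with entries far above the thresholds are allowed. Random signals are covered by conditioning.

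Constants $C,c$ depend only on $(\delta,\sigma,\mathsf B,A)$, while $C_\gamma,c_\gamma$ may also depend on $\gamma$. Throughout, $p$ is large. An event is *negligible* if its probability is $O(p^{-K})$ for every $K$.

**SLOPE preliminaries.** An *atom* of a vector is a maximal set of indices sharing a nonzero magnitude.

**Fact 2.1.** *Let $b=\operatorname{prox}_{J_\theta}(v)$.*

1. *The vector $b$ inherits the signs and the ordering of $v$. Its sorted magnitudes are the positive part of the decreasing isotonic regression of $|v|_{(r)}-\theta_r$. They are $1$-Lipschitz in $v$ and in $\theta$, in both $\ell_2$ and $\ell_\infty$.*
2. *The sequence $g_r=|v|_{(r)}-|b|_{(r)}$ is nonincreasing. On an atom with ranks $r_1,\dots,r_2$ it lies in $[\theta_{r_2},\theta_{r_1}]$. Also $(|v_i|-\theta_1)_+\le|b_i|\le(|v_i|-\theta_p)_+$.*
3. *If $b$ has $K<p$ nonzero entries, its support is $\{i:|v_i|>\theta_{K+1}\}$.*
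4. *The inputs giving prescribed signs and ordered atoms form a polyhedral set. On this set the proximal operator is affine with linear part $P$, where $P_{ik}=\operatorname{sign}(b_ib_k)/|I|$ if $i,k$ lie in a common atom $I$, and $P_{ik}=0$ otherwise. This is an orthogonal projection of trace $\|b\|_0^*$.*

Part 1 is from [2]. The rest follows because isotonic regression averages over blocks, and a block's average is at least its first entry and at most its last.

**Remark 2.2.** Let $\alpha_r=\gamma'a(r/p)$, where $a\in C^1[0,1]$ is positive and nonincreasing with $a'(0)<0$. Linear (OSCAR) weights are an example. The choice of $\tau_t$ in [1] is the state evolution

$$\tau_{t+1}^2=\sigma^2+\frac{\mathbb E\|u(\tau_t)\|^2}{\delta p},\qquad u(\tau)=\operatorname{prox}_{J_{\tau\alpha}}(\beta+\tau Z)-\beta,\qquad Z\sim\mathcal N(0,I).$$

We have $\|u(\tau)\|\le\|\beta\|+\tau\|\operatorname{prox}_{J_\alpha}(Z)\|$. Hence, for large $\gamma'$, the recursion stays in an invariant interval $[\sigma,\bar\tau]$ that does not depend on $\gamma'$. So (A4) holds with $\gamma=\sigma\gamma'a(1)$ and a fixed $A$. Moreover $\tau u'(\tau)=Pu(\tau)$, so the recursion contracts $\log\tau$ by the factor $1-\sigma^2/\bar\tau^2$, and $\tau_t$ converges geometrically.

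### 2.1 AMP with Prescribed Coefficients

Put $W=I-X^\top X$, and fix a sufficiently small constant $\kappa\le1/(500A)$. Let $s_0\le\kappa n$ be the integer part of a small constant times $p$. Write $\|v\|_\star$ for the Euclidean norm of the $2s_0$ largest entries of $v$. Call $X$ *good* if

$$\|X\|\le C,\qquad \|Wu\|_\star\le\kappa\|u\|\quad\text{for all $2s_0$-sparse }u .$$

If $s_0/p$ is small enough, $X$ is good except with exponentially small probability, by the restricted isometry property [16].

Replace $k_t/n$ in (1.2) by prescribed numbers $\omega_t\in[0,\kappa]$. Then $v^0=X^\top y$ and

$$v^{t+1}=v^0+W\beta^{t+1}+\omega_{t+1}(v^t-\beta^t). \tag{2.1}$$

**Lemma 2.3.** *Let $X$ be good and $\gamma$ large. For $\|w\|\le2\sigma\sqrt n$, every $\beta^t$ is $s_0$-sparse. The vectors $\beta^t,v^t,z^t$ have norm at most $C\sqrt p$ and are $C$-Lipschitz in $w$. The map $w\mapsto e^t:=v^t-v^0$ is $7\kappa$-Lipschitz into $\ell_\infty$. Here $C$ does not depend on $\kappa$.*

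*Proof.* Suppose that $\|v^s\|_\star\le2\|v^0\|_\star$ for $s\le t$. Since $\|v^0\|\le C\sqrt p$, fewer than $s_0$ magnitudes of $v^s$ exceed $\gamma$. Thus $\beta^{s+1}$ is $s_0$-sparse and $\|\beta^{s+1}\|\le\|v^s\|_\star$. Now (2.1) gives $\|e^{t+1}\|_\star\le6\kappa\|v^0\|_\star$, which closes the induction.

For two inputs with sparse outputs, firm nonexpansiveness gives

$$\|\eta_t(v)-\eta_t(v')\|\le\|v-v'\|_\star . \tag{2.2}$$

So the same induction applies to the difference of two trajectories. Together with $\|X^\top z\|_\star\le\sqrt{1+\kappa}\,\|z\|$, it gives the claim on $e^t$ and the bounds on $\beta^t$. The bounds on $z^t$ and $v^t$ follow from (1.2) and $\omega_t\le\kappa$. ∎

A *word* is a sequence of *letters* $j_t\in\{0,\dots,s_0\}$, and its trajectory is the one with $\omega_t=j_t/n$. Under the hypotheses of Lemma 2.3, induction shows that $k_t\le s_0$. So AMP is the trajectory of its own word $(k_t)$.

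## 3 Long-Run Characterization of AMP

### 3.1 AMP Does Not Settle

**Theorem 1.** *Assume (A1)–(A4) with $\gamma\ge\gamma_0$, and fix $0<\varepsilon\le1/100$. With probability tending to one, the following hold for all $1\le t\le p^\varepsilon$.*

*(a) $|k_t-k_s|\ge p^{1/2-3\varepsilon}$ for every $1\le s<t$.*

*(b) $\|\beta^t-\beta^{t-1}\|^2/p\ge p^{-1.9}$.*

*(c) Simultaneously for all $b\in\mathbb R^p$,*

$$\max_{t\le s\le t+3}\ \frac1p\|\beta^s-b\|^2\ \ge\ p^{-1-5\varepsilon}.$$

Since $b$ is arbitrary, (c) cannot be explained by an inexact calibration between $\theta_t$ and $\lambda$. By (b), a rule that stops once the mean squared step is below $p^{-2}$ is not triggered during this time.

### 3.2 Exact Order of the Floor

**Theorem 2.** *In the setting of Theorem 1, suppose also that $\|\theta_t-\theta_*\|_\infty\le C_\gamma\rho^t$ for some $\theta_*$ and a constant $\rho<1$. Then there is $\bar\rho<1$ such that, with probability tending to one,*

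$$\frac1p\|\beta^t-\widehat\beta\|^2\le C'\bar\rho^{\,t}+p^{-1+3\varepsilon}\qquad\text{for all }t\le p^\varepsilon .$$

*Here $C'$ is a constant, and $\widehat\beta$ minimizes (1.1) with $\lambda=(1-\widehat\omega)\theta_*$ for a random $\widehat\omega\in[0,\kappa]$ that does not depend on $\varepsilon$.*

By Remark 2.2, both theorems apply to the thresholds of [1]. Letting $\varepsilon\downarrow0$, we obtain, whenever $\log p\ll t\le p^{o(1)}$,

$$\max_{t\le s\le t+3}\frac1p\|\beta^s-\widehat\beta\|^2=p^{-1+o_{\mathbb P}(1)} .$$

The floor disappears if the count is no longer updated.

**Proposition 3.1.** *In the setting of Lemma 2.3, suppose that $\omega_t=\omega$ and $\theta_t=\theta$ for $t\ge t_0$. Then $\|\beta^t-\widehat\beta\|\le C4^{-(t-t_0)}\sqrt p$, where $\widehat\beta$ minimizes (1.1) with $\lambda=(1-\omega)\theta$.*

The choice $\omega_t\equiv0$ is ISTA with unit step. The choice $\omega=k_{t_0}/n$ is AMP with a frozen count.

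*Proof.* By (2.1) and (2.2), the increments $x_t=\|v^{t+1}-v^t\|_\star$ satisfy $x_{t+1}\le\kappa(2x_t+x_{t-1})$ for $t>t_0$. So $\beta^t$ converges at the stated rate, and $z^t$ converges too. In the limit,

$$X^\top(y-X\widehat\beta)=(1-\omega)X^\top\widehat z\in(1-\omega)\,\partial J_\theta(\widehat\beta),$$

which is the optimality condition for (1.1). ∎

## 4 Proof That AMP Does Not Settle

Set $T=\lceil p^\varepsilon\rceil+3$ and $m=\lceil p^{1/2-3\varepsilon}\rceil$. Write $G_r(b)=|b|_{(r)}-|b|_{(r+1)}$ for the gaps between sorted magnitudes. The first ingredient holds for all words at once, and hence for the word that AMP produces.

**Lemma 4.1.** *There is an event $\mathcal G$ with negligible complement on which the hypotheses of Lemma 2.3 hold, together with the following conditions for every word and every $1\le t\le T$.*

1. *We have $\|\beta^t\|_1\ge c_\gamma p$. At least $c_\gamma p$ ranks $2\le r\le p/A$ have all three gaps $G_{r-1},G_r,G_{r+1}$ of $\beta^t$ in $[4/p,C_\gamma/p]$.*
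2. *Let $b(j)$ be the value of $\beta^{t+1}$ when the letter $j_t$ is changed to $j$. For every subspace $E$ of dimension at most $T$, the set $\{j:\operatorname{dist}(b(j),E)\le p^{-0.4}\}$ is covered by $20T$ intervals of length $m$.*
3. *We have $\operatorname{dist}(\beta^1,\mathbb R\beta)\ge1$.*

For the actual AMP trajectory, define

$$E_t=\operatorname{span}(\beta,\beta^1,\dots,\beta^t),\qquad \mathcal A_t=\{\operatorname{dist}(\beta^t,E_{t-1})\ge p^{-0.45}\},$$

and let $\mathcal A_0$ be the sure event. Let $\mathcal F_t$ be generated by $w$ and the successive products

$$X\beta,\ X^\top z^0,\ X\beta^1,\ \dots,\ X^\top z^{t-1},\ X\beta^t.$$

The next lemma says that a new direction makes the count unpredictable, and that an unpredictable count creates another new direction.

**Lemma 4.2 (main technical lemma).** *Let $0\le t\le T-2$.*

*(i) If $I$ is an $\mathcal F_t$-measurable interval of deterministic length $h\ge p^{1/3}$, then $\mathbb P(\mathcal A_t,\ k_{t+1}\in I)\le hp^{-1/2}\log p$.*

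*(ii) $\mathbb P(\mathcal A_t\cap\mathcal A_{t+1}\cap\mathcal A_{t+2}^c)\le p^{-2\varepsilon}\log p$.*

*Proof of Theorem 1.* Condition 3 gives $\mathcal A_1$. Summing (ii) over $t$ shows that $\mathcal A_1,\dots,\mathcal A_T$ all hold with probability tending to one. This proves (b). Applying (i) to at most $T^2$ intervals of length $2m$ proves (a).

For (c), normalize $\alpha_p=\gamma$, so that $\tau_t\in[1,A]$. Put $\Lambda_s=\tau_s-\tau_{s-1}k_s/n$. By (i), with probability tending to one,

$$|\Lambda_{t+2}-\Lambda_{t+1}|\ge p^{-1/2-2\varepsilon}\qquad\text{for all }t\le p^\varepsilon. \tag{4.1}$$

Let $d$ be the diameter of $\{\beta^t,\dots,\beta^{t+3}\}$, and let $u=\beta^{t+1}$. Since $J_\alpha$ is a norm, the definition of the proximal operator gives $\langle v^s-\beta^{s+1},\beta^{s+1}\rangle=\tau_sJ_\alpha(\beta^{s+1})$. Therefore

$$\langle z^s,Xu\rangle=\tau_sJ_\alpha(u)+O(d\sqrt p),\qquad s=t,t+1,t+2.$$

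Taking the inner product of the residual update with $Xu$ yields

$$\Lambda_sJ_\alpha(u)=\langle y-Xu,Xu\rangle+O(d\sqrt p),\qquad s=t+1,t+2 .$$

Condition 1 gives $J_\alpha(u)\ge c_\gamma p$. Subtracting the two identities and using (4.1), we find $d\ge c_\gamma p^{-2\varepsilon}$, which implies (c). ∎

## 5 Proof of the Main Technical Lemma

### 5.1 Gaussian Preliminaries

Given $\|x\|\in[1/2,2]$, call a real function $f$ *steep along $x$* if the difference quotients of $r\mapsto f(\zeta+rx)$ always lie in $[1/2,2]$.

**Lemma 5.1.** *Let $\zeta\sim\mathcal N(\mu,\Delta^2I)$ and $h>0$.*

*(a) Let $F$ be a $C$-Lipschitz vector-valued map, and put $N(a)=\#\{i:F_i(\zeta)\le a\}$. With probability at least $1-2e^{-p^{0.02}}$,*

$$N(a)\le2\,\mathbb EN(a+h)+Cp^{0.02}\frac{\Delta^2}{h^2},\qquad N(a+h)\ge\tfrac12\mathbb EN(a)-Cp^{0.02}\frac{\Delta^2}{h^2}.$$

*(b) If $h\le\Delta$, $f$ is steep along $x$, and the real function $F\ge|f|$ is $C$-Lipschitz, then*

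$$\mathbb P(F\le h)\le C\frac h\Delta\,\mathbb P(F\le C\Delta).$$

*(c) Suppose that $h\le\Delta$, $f$ is steep along $x$, and $|f|\le K\Delta$ on a set $\mathcal S$ of probability at least $1/2$. Then, with probability at least $c(K)h/\Delta$, we have both $|f(\zeta)|\le h$ and $\zeta+rx\in\mathcal S$ for some $|r|\le2(K+1)\Delta$.*

*Proof.* (a) Apply to each $F_i$ the ramp that equals $1$ below $a$ and $0$ above $a+h$. Let $Y$ be the norm of the resulting vector. Then $N(a)\le Y^2\le N(a+h)$, and $Y$ is $C/h$-Lipschitz. Gaussian concentration of $Y$ about $(\mathbb EY^2)^{1/2}$ gives both bounds.

(b) Condition on a line parallel to $x$. On it, $\{F\le h\}$ has length at most $Ch$. From the point of this set nearest the Gaussian mean, draw a segment of length $\Delta$ toward the mean. On the segment, $F\le C\Delta$, and the density is at least $c$ times its value at that point.

(c) With probability at least $0.4$, $\zeta$ lies in $\mathcal S$ and its standardized component along $x$ is at most $2$ in absolute value. The line through any such point contains, within the stated distance, a segment of length at least $h/2$ on which $|f|\le h$. Integrate over these lines. ∎

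**Lemma 5.2.** *Let $p/\log^2p\le M\le p$ and $\zeta\sim\mathcal N(0,I_M)$, and let $\Pi$ be an orthogonal projection of rank at most $T$. Suppose that $|a_l|\le4$ for at least half of the indices. Then every interval $I$ with $|I|\ge p^{1/3}$ satisfies*

$$\mathbb P\Big(\sum_l\mathbf 1\{(\zeta-\Pi\zeta)_l>a_l\}\in I\Big)\le\frac{C|I|}{\sqrt M}.$$

*Proof.* Put $Y(h)=\sum_l\mathbf 1\{\zeta_l-h_l>a_l\}$, and let $\phi$ be the normal density. For fixed $\|h\|\le2p^{0.05}$, the difference $Y(h)-Y(0)$ has mean $-\langle\phi(a),h\rangle+O(\|h\|^2)$ and variance at most $\|h\|_1\le2p^{0.55}$. By Bernstein's inequality,

$$Y(h)=Y(0)-\langle\phi(a),h\rangle+O(p^{0.3}) \tag{5.1}$$

except with probability $2e^{-cp^{0.05}}$.

The ball of radius $p^{0.05}$ in the range of $\Pi$ has a $1/p$-net of size $p^{CT}$. Apply (5.1) at the net points shifted by $\pm1/p$ in every coordinate. Since $Y$ is monotone, (5.1) then holds on the whole ball. Outside a negligible event we may therefore take $h=\Pi\zeta$, which gives

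$$Y(\Pi\zeta)=\sum_l\big(\mathbf 1\{\zeta_l>a_l\}-u_l\zeta_l\big)+O(p^{0.3}),\qquad u=\Pi\phi(a).$$

The summands are independent. If $|a_l|\le4$, no interval of length $1/2$ carries more than $1-c$ of the law of the $l$th summand. When $|u_l|\le1$, this follows by comparing $\zeta_l\in(a_l-0.1,a_l)$ with $\zeta_l\in(a_l,a_l+0.1)$. Otherwise, compare the latter with $\zeta_l\in(a_l+1,a_l+1.1)$.

The Kolmogorov–Rogozin inequality [17] says that an independent sum with $M/2$ such terms falls in an interval of length $L\ge1$ with probability at most $CL/\sqrt M$. This proves the lemma. ∎

### 5.2 Proof of Lemma 4.2

We repeatedly use the following consequence of Markov's inequality. Given any $\sigma$-field, a negligible event has conditional probability at most $1/4$, outside another negligible event.

**Step 1: unused randomness.** Let $Q$ project onto the orthogonal complement of $z^0,\dots,z^{t-1}$. By Gaussian conditioning [3, 4], given $\mathcal F_t$, the matrix $X$ is its conditional mean plus $Q\widetilde XP_{E_t}^\perp$, where $\widetilde X$ is an independent copy of $X$. This uses only that each queried vector is a measurable function of the earlier answers.

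The same representation, taken just before $X\beta^t$ is revealed, shows that $Qz^t$ is an isotropic Gaussian vector in dimension at least $n-T$, with variance $\operatorname{dist}(\beta^t,E_{t-1})^2/n$. So on $\mathcal A_t$, outside a negligible event, $\|Qz^t\|\ge p^{-0.45}/2$. For $t=0$ this bound follows from $z^0=y$. We condition on $\mathcal F_t$ and assume it from now on.

The vector $X^\top z^t$ has conditional covariance $n^{-1}\|Qz^t\|^2P_{E_t}^\perp$, and $n^{-1}\|Qz^t\|^2\ge2p^{-2}$. Put

$$\nu=\frac1{p\log p},\qquad z^\dagger=\frac{Qz^t}{\|Qz^t\|^2}.$$

On an enlarged probability space we can then write

$$X=X_0+z^\dagger\big(\xi_1/p+\nu\xi_2\big)^\top P_{E_t}^\perp,$$

where $X_0,\xi_1,\xi_2$ are conditionally independent and $\xi_1,\xi_2\sim\mathcal N(0,I_p)$. Define

$$\widetilde v=\beta^t+X_0^\top z^t+\xi_1/p,\qquad\widetilde\beta=\eta_t(\widetilde v),\qquad E'=E_t+\mathbb R\widetilde\beta,\qquad\xi=P_{E'}^\perp\xi_2 .$$

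Let $\mathcal H$ be generated by $\mathcal F_t,X_0,\xi_1$ and $P_{E'}\xi_2$. Given $\mathcal H$, we have $\xi\sim\mathcal N(0,P_{E'}^\perp)$ and

$$X=X_1+\nu z^\dagger\xi^\top,\qquad v^t=\mu+\nu\xi, \tag{5.2}$$

with $X_1$ and $\mu$ measurable. Since $\dim E'\le T$, outside a negligible event,

$$\|\mu-\widetilde v\|\le p^{-0.9},\qquad\|\xi\|\le2\sqrt p,\qquad\|\xi\|_\infty\le(\log p)^{2/3}. \tag{5.3}$$

In particular $\|v^t-\widetilde v\|=o(p^{-1/2})$.

**Step 2: many pairs are close to tying.** For $2\le r\le p/A$, define

$$S_r(v)=G_r(v)-(\theta_{t,r}-\theta_{t,r+1}),$$

$$F_r(v)=\max\Big\{|S_r(v)|,\ \tfrac2p-G_{r-1}(\eta_t(v)),\ \tfrac2p-G_{r+1}(\eta_t(v))\Big\}.$$

The map $F$ is $C$-Lipschitz. If the two outer gaps are positive, isotonic regression splits at them, and so $G_r(\eta_t(v))=S_r(v)_+$.

Call the coordinates of ranks $r,r+1$ a *critical pair* if $F_r(\mu)\le3\nu$. Critical pairs are disjoint, since their inner gaps are at most $3\nu$ and their outer gaps exceed $1/p$. We claim that, outside a negligible event, their number satisfies

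$$M\ge c_\gamma p/\log p. \tag{5.4}$$

Condition also on $X_0$. A perturbation of norm $o(p^{-1/2})$ changes only $o(p)$ gaps by $1/p$ or more. So by Condition 1, with conditional probability at least $1/2$, there are $c_\gamma p$ ranks whose three gaps in $\eta_t(\widetilde v)$ lie in $[3/p,C_\gamma/p]$. Discard those at which either of the two coordinates $i,k$ of ranks $r,r+1$ has an entry of $\xi_1$ exceeding a large constant $C_\gamma$ in absolute value. The expected number that remain is still at least $c_\gamma p$.

At a remaining rank, move the magnitudes of coordinates $i$ and $k$ toward each other at equal speed. Until $S_r$ reaches zero, the proximal output changes only at $i$ and $k$, and the outer gaps grow. Thus the line of motion contains a segment on which $F_r\le\nu$. This segment has length at least $\nu/2$ and lies within $C_\gamma/p$ of the Gaussian mean on the line. Its conditional probability is at least $c_\gamma/\log p$.

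Integrating over lines, and summing over $i,k$ and their signs, gives

$$\mathbb E\,\#\{r:F_r(\widetilde v)\le\nu\}\ge c_\gamma p/\log p.$$

By Lemma 5.1(a), outside a negligible event, $c_\gamma p/\log p$ ranks have $F_r(\widetilde v)\le2\nu$. By (5.3), passing from $\widetilde v$ to $\mu$ changes at most $Cp^{0.2}\log^2p$ of the $F_r$ by more than $\nu$. This proves (5.4).

**Step 3: the count is unpredictable.** Condition on $\mathcal H$ and assume (5.4). For the $l$th critical pair $(i,k)$, at rank $r_l$, let

$$f_l=\big(\operatorname{sign}(\mu_i)\mathbf e_i-\operatorname{sign}(\mu_k)\mathbf e_k\big)/\sqrt2,$$

where the $\mathbf e_i$ are the coordinate vectors. The $f_l$ are orthonormal.

On (5.3) we have $\|\nu\xi\|_\infty=o(1/p)$. The outer gaps of each pair in $\mu$ exceed $1/p$, and its inner gap in $\mu$ is at least $\gamma/(Ap)-3\nu$. Hence the pair keeps its ranks, and its outer gaps in the output stay positive. The isotonic regression splits at all these gaps, so

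$$k_{t+1}=k'+\sum_{l=1}^M\mathbf 1\big\{S_{r_l}(\mu)+\sqrt2\,\nu\langle f_l,\xi\rangle>0\big\}, \tag{5.5}$$

where $k'$ depends only on the coordinates of $\xi$ outside the pairs.

Let $V=\operatorname{span}(f_l)\cap E'^\perp$, which has codimension at most $T$ in $\operatorname{span}(f_l)$. Condition on $\xi-P_V\xi$, which determines $k'$. The vector $(\langle f_l,\xi\rangle)_l$ then has the law of $\zeta-\Pi\zeta$ plus a shift, with $\operatorname{rank}\Pi\le T$. The shift is a projection of $\xi$ of rank at most $T$, so its squared norm is at most $M$ outside a negligible event. Since $|S_{r_l}(\mu)|\le3\nu$, Lemma 5.2 applies. It gives

$$\mathbb P(k_{t+1}\in I\mid\mathcal H)\le C_\gamma|I|\sqrt{\log p/p} \tag{5.6}$$

for every $\mathcal H$-measurable interval with $|I|\ge p^{1/3}$. This proves (i).

**Step 4: the next iterate as a function of the count.** Let $b(j)$ be the iterate $\beta^{t+2}$ of the word $(k_1,\dots,k_t,j)$. Since $\xi\perp\widetilde\beta$, the vector $\widetilde z_j=y-X\widetilde\beta+(j/n)z^t$ is $\mathcal H$-measurable. The input that produces $b(j)$ is

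$$\widetilde\beta+X^\top\widetilde z_j+W(\beta^{t+1}-\widetilde\beta).$$

Put $\chi=\langle z^\dagger,\widetilde z_0\rangle$, and define

$$U_j(\xi)=\eta_{t+1}\big(\widetilde\beta+X_1^\top\widetilde z_j+\chi\nu\xi\big),\qquad U(\xi)=\eta_t(\mu+\nu\xi)=\beta^{t+1}.$$

On $\mathcal G$ and (5.3), equation (5.2) gives, uniformly in $j$,

$$\|b(j)-U_j(\xi)\|\le C\nu\sqrt p=o(p^{-1/2}). \tag{5.7}$$

Suppose also that $\mathcal A_{t+1}$ holds and $\mathcal A_{t+2}$ fails. In the projection of $\beta^{t+2}$ onto $E_{t+1}$, the coefficient of $\beta^{t+1}$ has absolute value at most $Cp^{0.95}$. Rounding it gives $\psi\in p^{-1}\mathbb Z\cap[-p,p]$ such that, at $j=k_{t+1}$,

$$D_{j,\psi}(\xi):=\operatorname{dist}\big(U_j(\xi)-\psi U(\xi),E_t\big)\le2p^{-0.45}. \tag{5.8}$$

It remains to show that this is unlikely. Write $\Gamma=\max(|\chi|,|\psi|)$.

**Step 5: the case $\Gamma\le p^{0.08}$.** Here (5.8) forces $k_{t+1}$ into the $\mathcal H$-measurable set

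$$\mathcal B=\big\{j:\operatorname{dist}\big(U_j(0),E_t+\mathbb RU(0)\big)\le3p^{-0.42}\big\}.$$

By (5.7) and $|\chi|\le p^{0.08}$, every $j\in\mathcal B$ has $b(j)$ within $p^{-0.4}$ of this subspace. So Condition 2 covers $\mathcal B$ by $20T$ intervals of length $m$. The existence of such a cover is an $\mathcal H$-measurable event. By (5.6), this case has probability at most $C_\gamma p^{-2\varepsilon}\sqrt{\log p}$.

**Step 6: the case $\Gamma>p^{0.08}$.** Fix $j$ and $\psi$, and take expectations given $\mathcal H$. Let $\bar P_j$ and $\bar P$ be the expected matrices of Fact 2.1(4) for $U_j(\xi)$ and $U(\xi)$. We claim that

$$\|\chi\bar P_j-\psi\bar P\|_F\ge c_\gamma\Gamma\sqrt p\,(\log p)^{-3/2}. \tag{5.9}$$

Suppose first that $|\psi|\le|\chi|/\log p$. Condition 1 and (5.7) give $\operatorname{tr}\bar P_j\ge c_\gamma p$, outside a negligible event. Since $\operatorname{tr}\bar P\le p$, taking the trace proves (5.9).

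Otherwise $|\psi|\ge\Gamma/\log p$. All but $CT$ critical pairs $(i,k)$ satisfy $\|P_{E'}\mathbf e_i\|,\|P_{E'}\mathbf e_k\|\le0.1$. For these pairs, $\xi_i\pm\xi_k$ has variance at least $1$. By Step 3, such a pair is tied in $U(\xi)$ with probability at least $c$ and with fixed signs. Hence $|\bar P_{ik}|\ge c$.

On the other hand, by Fact 2.1(2), two coordinates in an atom of size at most $h$ have input magnitudes within $A\gamma h/p$ of each other. For $\chi\ne0$ this gives

$$|(\bar P_j)_{ik}|\le\frac1h+\frac{C_\gamma h\log p}{|\chi|}.$$

Taking $h=|\chi|^{1/2}$ shows that $|\chi(\bar P_j)_{ik}|\le C_\gamma\Gamma^{1/2}\log p=o(|\psi|)$. Together with (5.4), this proves (5.9).

Bessel's inequality for the linear functions of $\xi$, followed by Gaussian integration by parts, gives

$$\mathbb ED_{j,\psi}^2\ge\nu^2\big\|P_{E_t}^\perp(\chi\bar P_j-\psi\bar P)P_{E'}^\perp\big\|_F^2\ge4\Gamma^2p^{-1.02}.$$

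The last step uses that the projections remove at most $CT\Gamma^2$ from the squared Frobenius norm. The function $D_{j,\psi}$ is $2\Gamma\nu$-Lipschitz. So $D_{j,\psi}\ge\Gamma p^{-0.51}>p^{-0.43}$ except with probability $e^{-p^{0.9}}$. A union bound over $j$ and $\psi$ shows that (5.8) is negligible in this case. This proves (ii). ∎

## 6 Verification of the Conditions

We now prove Lemma 4.1. Fix a good $X$, with columns $x_i$, and fix a word. The only randomness in this section is $w$. We say that an event holds *overwhelmingly* if it fails with probability at most $p^Ce^{-p^{0.02}}$. There are at most $p^{CT}$ words, so it suffices to establish each condition overwhelmingly.

Extend $e^t$ to all $w$ by first projecting $w$ onto the ball of Lemma 2.3, and set $v^t=X^\top y+e^t$. Then $v^t$ is globally $C$-Lipschitz, $\mathbb E\|v^t\|^2\le Cp$, and

$$\|v^t(w+rx_i)-v^t(w)-r\mathbf e_i\|_\infty\le9\kappa|r| .$$

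Thus $v_i^t$ and $v_i^t\pm v_k^t$, for $k\ne i$, are steep along $x_i$.

### 6.1 Local Counts

Write $v=v^t$ and $\ell=m/n$, so that $cp^{-0.53}\le\ell=o(p^{-1/2})$. For $t\ge1$, put $q=v^{t-1}-\beta^{t-1}$. This is extended to all $w$ through $\beta^{t-1}=\eta_{t-2}(v^{t-2})$ when $t\ge2$. Fix a set $I_0$ of at least $p/2$ indices on which $\beta$ is everywhere nonnegative or everywhere nonpositive.

**Lemma 6.1.** *The following hold overwhelmingly. In (b) and (c), $t\ge1$ and $a$ is any entry of $\theta_t$.*

*(a) Every interval $I\subset[\gamma/2,\infty)$ with $|I|\ge p^{-0.8}$ contains at most $C\gamma^{-2}p|I|$ magnitudes of $v$.*

*(b) At most $C\gamma^{-1}p\ell$ indices satisfy $\big||v_i|-a\big|\le\ell|q_i|$.*

*(c) At least $c_\gamma p\ell$ indices satisfy both $v_i\in[a+\ell,a+3\ell]$ and $q_i\in[\gamma/2,2A\gamma]$.*

*(d) For each sign, at least $c_\gamma p$ indices in $I_0$ satisfy $\pm v_i\ge2A\gamma$.*

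*Proof.* Let $F$ be $C$-Lipschitz with $F_i\ge|v_i-a'|$ for a fixed $a'$, and put $N(h)=\#\{i:F_i\le h\}$. We first show that, for $1/p\le h\le1$, overwhelmingly

$$N(h)\le Ch\,\mathbb EN(C)+Cp^{0.12}. \tag{6.1}$$

Put $R=p^{0.05}$. For $h\ge c/R$, this follows from Lemma 5.1(a,b) with $\Delta=\sigma$. For smaller $h$, split $w=w'+w''$ into independent Gaussians, with $w''\sim\mathcal N(0,R^2h^2I)$. The same two bounds, applied given $w'$, yield

$$N(h)\le CR^{-1}\,\mathbb E[N(CRh)\mid w']+Cp^{0.12}.$$

By Markov's inequality, an overwhelming bound on a polynomially bounded count also holds overwhelmingly for its conditional expectation, up to an additive $1$. So (6.1) at scale $CRh$ implies (6.1) at scale $h$. At most twenty such steps are needed.

For (a), take $F_i=|v_i-a'|$ with $|a'|\ge\gamma/2$. Chebyshev's inequality gives $\mathbb EN(C)\le Cp/\gamma^2$. Apply (6.1) with $h=p^{-0.8}$ on a grid covering the range $|a'|\le C\sqrt p$.

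For (b), the indices with $|q_i|<\gamma$ are covered by (a). For $L=\gamma,2\gamma,4\gamma,\dots$ up to $C\sqrt p$, take $F_i=\max(|v_i\mp a|,L-|q_i|)$ and $h=2L\ell$. Then $\mathbb EN(C)\le Cp/L^2$. So the indices with $L\le|q_i|<2L$ contribute at most $Cp\ell/L+Cp^{0.12}$. Summing over $L$ proves (b).

For (c), put $H_i=|e_i^t|+|e_i^{t-1}|+|e_i^{t-2}|$, omitting the last term if $t=1$. Suppose that $H_i\le\gamma/4$ and $v_i\in[a+\ell,a+3\ell]$. Then the $i$th entries of these successive inputs differ pairwise by at most $\gamma/4$, and Fact 2.1(2) gives $q_i\in[\gamma/2,2A\gamma]$. It suffices to count such indices.

Split $w=w'+w''$, where $w''$ has standard deviation $\Delta=p^{-0.32}$. Let bars denote averages over $w''$. By Markov's inequality, at least $3p/4$ indices satisfy $\mathbb P(|\bar v_i|+\bar H_i\le C)\ge1/2$. For these, apply Lemma 5.1(c) to $\bar v_i-a-2\ell$ as a function of $w'$. The required move has $|r|\le3A\gamma$, so it changes $\bar H_i$ by at most $70\kappa A\gamma\le0.14\gamma$. Thus

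$$\mathbb P\big(|\bar v_i-a-2\ell|\le\Delta,\ \bar H_i\le\gamma/4-2\big)\ge c_\gamma\Delta .$$

By Lemma 5.1(a), overwhelmingly $c_\gamma p\Delta$ indices satisfy $|\bar v_i-a-2\ell|\le2\Delta$ and $\bar H_i\le\gamma/4-1$. Indeed the error term $Cp^{0.66}$ is $o(p\Delta)$.

Now condition on $w'$. Each of these indices has $|v_i-a-2\ell|\le C\Delta$ with probability at least $1/2$. By Lemma 5.1(c), it has $|v_i-a-2\ell|\le\ell/2$ with probability at least $c\ell/\Delta$. Lemma 5.1(a) then places $c_\gamma p\ell$ of them in $[a+\ell,a+3\ell]$, since the error term is at most $Cp^{0.44}=o(p\ell)$. Finally, $|H_i-\bar H_i|\le1$ for all $i$ overwhelmingly. This proves (c).

Part (d) follows from Lemma 5.1(c) and (a), applied with $h=\Delta=\sigma$ to $v_i\mp(2A\gamma+2\sigma)$. We use here that at least $p/4$ indices of $I_0$ have $\mathbb Ev_i^2\le C$. ∎

### 6.2 Conditions 1 and 3

Part (d) gives $\|\beta^{t+1}\|_1\ge c_\gamma p$. It also shows that $\beta^1$ has entries of both signs and of size at least $A\gamma$ in $I_0$. This gives Condition 3.

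Let $b=\eta_t(v)$. By (d), we can choose a deterministic $N$ with $c_\gamma p\le N\le p/A$ and $|v|_{(2N)}\ge2A\gamma$. Put $D=40A\gamma$. We show that each of the following fails for at most $N/20$ ranks $r\le N$:

$$g_r-g_{r+1}\le D/p,\qquad G_r(v)\le C_\gamma/p,\qquad G_r(v)\ge2D/p. \tag{6.2}$$

An atom of size $h$ has its input magnitudes in an interval of length $A\gamma h/p$. For large $\gamma$, Lemma 6.1(a) therefore gives $h\le p^{0.2}$. By Fact 2.1(2), $g_1-g_{N+1}\le\theta_{t,1}-\theta_{t,2N}\le2A\gamma N/p$. This proves the first claim. The second follows from $|v|_{(\lceil N/40\rceil)}\le C_\gamma$.

For the third, split $w=w'+w''$, where $w''$ has standard deviation $\Delta=p^{-0.8}$. For $i\ne k$, put

$$F_{ik\pm}=\max\big(|v_i\pm v_k|,\ |v|_{(N)}-|v_i|\big).$$

Each $r\le N$ with $G_r(v)\le4D/p$ yields a distinct triple $(i,k,\pm)$ with $F_{ik\pm}\le4D/p$. By Lemma 6.1(a), overwhelmingly at most $CN\gamma^{-2}p\Delta$ triples have $F_{ik\pm}\le C\Delta$. So Lemma 5.1(b) gives, overwhelmingly,

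$$\mathbb E\big[\#\{r\le N:G_r(v)\le4D/p\}\mid w'\big]\le CN/\gamma .$$

Lemma 5.1(a), whose error term is now $Cp^{0.42}$, proves the third claim for large $\gamma$.

Where (6.2) holds, $G_r(b)=G_r(v)-(g_r-g_{r+1})$ lies in $[D/p,C_\gamma/p]$. At least $N/2$ ranks satisfy (6.2) together with both of their neighbors. This is Condition 1.

### 6.3 Condition 2

Vary only the letter $j_t=j$. By (2.1), the input is $v(j)=v(0)+(j/n)q$. Let $K(j)$ be the support size of $b(j)$, and put $\vartheta(j)=\theta_{t,K(j)+1}$. By Fact 2.1(3), $K(j)=\#\{i:|v_i(j)|>\vartheta(j)\}$.

Take $j'\le j-m$ and set $x=(j-j')/n\ge\ell$. Move from $j'$ to $j$ in steps of size at most $m$ using Lemma 6.1(b), and then change the level using Lemma 6.1(a). This gives

$$|K(j)-K(j')|\le C\gamma^{-1}px+C\gamma^{-2}p\,|\vartheta(j)-\vartheta(j')| .$$

By (A4), for large $\gamma$ it follows that $|\vartheta(j)-\vartheta(j')|\le Cx$, with $C$ independent of $\gamma$.

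Consider the $c_\gamma p\ell$ indices given by Lemma 6.1(c) at $a=\vartheta(j)$. Each satisfies

$$0<v_i(j')\le\vartheta(j)+3\ell-\gamma x/2<\vartheta(j'),$$

where positivity uses $x\le\kappa$. So these coordinates vanish in every $b(j')$ with $j'\le j-m$.

They are not small in $b(j)$. Let $r$ be the first rank of the atom containing $i$, and put $h=|v(j)|_{(r)}-\vartheta(j)\ge\ell$. Lemma 6.1(a) gives $K(j)+1-r\le C\gamma^{-2}ph$, so $\theta_{t,r}-\vartheta(j)\le h/2$. By Fact 2.1(2), $b_i(j)\ge\ell/2$. Consequently,

$$\operatorname{dist}\big(b(j),\operatorname{span}\{b(j'):j'\le j-m\}\big)\ge c_\gamma\sqrt p\,\ell^{3/2}\ge p^{-0.3}. \tag{6.3}$$

Suppose that Condition 2 fails for some $E$. Then there are $20T$ letters, at mutual distance at least $m$, whose vectors $b(j)$ lie within $p^{-0.4}$ of $E$. Form the matrix with these vectors as columns. By (6.3), the product of its singular values is at least $p^{-6T}$.

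However, its $T$ largest singular values are at most $p$, and the other $19T$ are at most $\sqrt{20T}\,p^{-0.4}\le p^{-0.39}$. The product is therefore at most $p^{-6.41T}$, a contradiction. This completes the proof of Lemma 4.1. ∎

## 7 Proof of the Matching Upper Bound

Theorem 2 rests on an approximate conservation law. It lets us replace the discontinuous count by an affine function of the iterate.

**Lemma 7.1.** *With probability tending to one, $\langle w,z^t\rangle=n\sigma^2+O(p^{1/2+\varepsilon})$ for all $t\le T$.*

*Proof.* **Reduction to a trace.** Fix a good $X$ and a word. Regard $z^t$ as a function $H$ of $\zeta=w/\sigma$, after projecting $w$ onto the ball of Lemma 2.3. For $|r|\le c$, the map $\zeta\mapsto\zeta+rH(\zeta)$ is a bi-Lipschitz bijection. Changing variables gives

$$\mathbb E\Big[\det(I+r\nabla H)\exp\big(-r\langle\zeta,H\rangle-r^2\|H\|^2/2\big)\Big]=1 .$$

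Here $\log\det(I+r\nabla H)\ge r\operatorname{tr}\nabla H-Cr^2p$ and $\|H\|^2\le Cp$. Chernoff's bound gives

$$\big|\langle w,z^t\rangle-\sigma^2\operatorname{tr}(\partial z^t/\partial w)\big|\le p^{1/2+\varepsilon} \tag{7.1}$$

except with probability $2e^{-cp^{2\varepsilon}}$. By a union bound, (7.1) holds for all words at once.

**The trace for fixed atoms.** Fix deterministic matrices $P_1,\dots,P_T$ as in Fact 2.1(4), each supported on at most $s_0$ coordinates. Put $\omega_t=\operatorname{tr}P_t/n$. Consider the linear system, started from zero, with inputs $f^t$ and $h^t$:

$$\dot z^t=f^t-X\dot\beta^t+\omega_t\dot z^{t-1},\qquad\dot\beta^{t+1}=P_{t+1}\big(\dot\beta^t+X^\top\dot z^t+h^t\big).$$

Write $Z_{t,r}=\partial\dot z^t/\partial f^r$ and $B_{t,r}=\partial\dot\beta^t/\partial h^r$, so that $Z_{t,t}=I$ and $B_{t,t-1}=P_t$.

For good $X$, the recursion used for Proposition 3.1 shows that every response at time $t$ to an input at time $r$ has operator norm at most $C4^{-(t-r)}$. A change of $X$ acts as an additional input. So on the good set, $\operatorname{tr}Z_{t,r}$ and $\operatorname{tr}B_{t,r}$ are $C2^{-(t-r)}\sqrt p$-Lipschitz in the Frobenius norm. Their Lipschitz extensions therefore have sub-Gaussian fluctuations of size $C2^{-(t-r)}$. Matrices that are not good contribute $o(1)$ to the expectations below, because they have exponentially small probability and all the polynomials involved have second moments at most $p^{CT}$.

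Differentiation in $X_{ai}$ inserts the inputs $h^s=\mathbf e_i\dot z_a^s$ and $f^s=-\mathbf e_a\dot\beta_i^s$. Gaussian integration by parts thus gives, for $r<t$,

$$\mathbb E\operatorname{tr}\Big(X\frac{\partial\dot\beta^t}{\partial f^r}\Big)=\frac1n\sum_{s=r}^{t-1}\mathbb E\big[\operatorname{tr}B_{t,s}\operatorname{tr}Z_{s,r}\big]+O(1),$$

$$\mathbb E\operatorname{tr}\Big(P_{t+1}X^\top\frac{\partial\dot z^t}{\partial h^r}\Big)=-\frac1n\sum_{s=r+1}^{t}\mathbb E\big[\operatorname{tr}Z_{t,s}\operatorname{tr}(P_{t+1}B_{s,r})\big]+O(1).$$

The omitted terms are single traces of products of two responses, divided by $n$.

Substitute these identities into the system. The term $s=t-1$ of the first cancels the Onsager term. The term $s=t$ of the second cancels the contribution of $P_{t+1}\dot\beta^t$. Put

$$x=\max_{r<t\le T}\mathbb E|\operatorname{tr}Z_{t,r}|,\qquad x'=\max_{r<t<T}\mathbb E|\operatorname{tr}B_{t+1,r}|.$$

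Using the decay of the responses, the fluctuation bound, and $\operatorname{rank}P_{t+1}\le\kappa n$, we obtain

$$x\le Cx'+C,\qquad x'\le C\kappa x+C,$$

with $C$ independent of $\kappa$. For small $\kappa$ this gives $x\le C$. Hence $\sum_{r\le t}\operatorname{tr}Z_{t,r}$ has mean $n+O(T)$.

**All atoms at once.** The probability that $X$ is good and this sum differs from $n$ by more than $p^{1/2+\varepsilon}$ is at most $2e^{-cp^{1+2\varepsilon}}$. There are at most $(2p+1)^{pT}$ sequences $(P_t)$, so the bound holds for all of them at once.

For the sequence generated by AMP we have $\omega_t=k_t/n$. Almost surely, $\sum_{r\le t}Z_{t,r}$ is then the Jacobian in (7.1) for the word $(k_t)$. The lemma follows. ∎

*Proof of Theorem 2.* Take the inner product of the residual update with $w$. Lemma 7.1 gives

$$\frac{k_t}n=\Omega(\beta^t)+O(p^{-1/2+\varepsilon}),\qquad\Omega(b)=1-\frac{\langle w,y-Xb\rangle}{n\sigma^2}. \tag{7.2}$$

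This remains true when $\Omega$ is clipped to $[0,\kappa]$, which we now do. Given $w$, the vector $X^\top w$ has i.i.d. Gaussian entries. So, for $s_0/p$ small enough, $\|X^\top w\|_\star\le\kappa\sqrt p$ with probability tending to one. Then $\Omega$ is $C\kappa/\sqrt p$-Lipschitz on $s_0$-sparse vectors.

For $\omega\in[0,\kappa]$, let $\beta(\omega)$ be the limit in Proposition 3.1 with constant coefficient $\omega$ and constant thresholds $\theta_*$. As a uniform limit, it is continuous in $\omega$. Hence there is $\widehat\omega$ with $\widehat\omega=\Omega(\beta(\widehat\omega))$. Put $\widehat\beta=\beta(\widehat\omega)$, and let $\widehat v$ be the corresponding limiting input.

Subtract the stationary version of (2.1) from (2.1). Use (2.2), (7.2), Fact 2.1(1) and $\|\widehat v-\widehat\beta\|\le C\sqrt p$. For $x_t=\|v^t-\widehat v\|_\star$, we obtain

$$\|\beta^{t+1}-\widehat\beta\|\le x_t+C_\gamma\rho^t\sqrt p,$$

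$$x_{t+1}\le C\kappa(x_t+x_{t-1})+C_\gamma\rho^{t-1}\sqrt p+Cp^\varepsilon .$$

For small $\kappa$, iterating this inequality proves the theorem. ∎

## 8 Discussion and Future Work

The number of distinct magnitudes is the exact divergence of the SLOPE proximal operator. By (7.2), it tracks a stable quantity up to an error of about $\sqrt p$. That error does not die out over polynomially many iterations, and it holds the optimization error at order $1/p$. In the regime studied here, freezing the count after a few iterations is enough to recover geometric convergence.

The results have two limitations. First, they require noise and a sufficiently strong penalty with bounded, regularly spaced weights. They do not cover the noiseless experiment in [1] or the Benjamini–Hochberg weights. We expect the same floor whenever a positive fraction of coordinates lie in small ties, but a proof would need a replacement for Lemma 2.3. The strict decrease of the weights is used in (5.5), and we claim no floor for the Lasso.

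Second, the horizon is $p^{1/100}$, an exponent that we have not optimized. We have not proved that AMP fails to converge at all later times. Gaussian conditioning runs out of unused randomness after order $p$ steps, so that question requires a different method.
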